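\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[sf,bf,compact]{titlesec}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{err}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Lin}{\textup{\textsf{(Lin)}}}
\newcommand{\Cov}{\textup{\textsf{(Cov)}}}
\newcommand{\Hol}{\textup{\textsf{(Hol)}}}
\newcommand{\idea}[2]{\begin{center}\fbox{\parbox{0.92\linewidth}{\centering\textbf{Idea #1.} #2}}\end{center}}
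\newenvironment{algo}[1]{\par\medskip\hrule\smallskip\noindent\textbf{Algorithm: #1}\par\smallskip\hrule\smallskip}{\par\smallskip\hrule\medskip}

\title{The Computational Complexity of Multiscale Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many operations are needed to learn an operator between Sobolev spaces, uniformly over a Sobolev ball, from its noisy responses to Gaussian inputs. We find the optimal exponent for three problems: bounded linear operators with Mat\'ern inputs, bounded linear operators with unknown input covariance, and nonlinear operators that are analytic near the ball. The lower bounds hold for all adaptive randomized algorithms and use no complexity-theoretic hypothesis. They are matched by multilevel algorithms that also attain the minimax sample exponent. For linear operators, these algorithms lower the input-side cost of dense least squares by a power of the accuracy. The three exponents differ in one term, which is the price of removing the bias that fine input scales leave in coarse ones.
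\end{abstract}

\section{Introduction}

In operator learning one reconstructs a map $\A$ between function spaces from pairs
\begin{equation}\label{eq:model}
f_i=\A(u_i)+w_i,\qquad i=1,2,\dots,
\end{equation}
with random inputs $u_i$ and noise $w_i$. Each pair is an infinite-dimensional object, so the sample size does not measure the effort of learning. An algorithm must also decide how much of each pair to read, and then process what it has read.

Chen and Sanz-Alonso \cite{CS} made this question quantitative for bounded linear operators $H^s\to H^{-s'}$ on the $d$-dimensional torus. In their model the inputs and the noise have the Mat\'ern covariances $(I-\Delta)^{-r_1}$ and $(I-\Delta)^{-r_2}$, and the loss is the operator norm $H^t\to H^{-t'}$. Write
\begin{equation}\label{eq:parameters}
a=t-s,\quad b=t'-s',\quad c=r_1-s,\quad \omega=2c-d,\quad p=\bigl(d-2(r_2+s')\bigr)_+ .
\end{equation}
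They found the minimax rate and attained it with an estimator whose cost at accuracy $\eps$ is $\eps^{-\max\{\kappa_{\rm in},\kappa_{\rm out}\}}$, up to logarithms, where
\begin{equation}\label{eq:dense}
\kappa_{\rm in}=\max\Bigl\{2,\frac{2c+d}{a}\Bigr\}+\frac{2d}{\min\{a,c\}},\qquad \kappa_{\rm out}=\frac{p+d}{b}.
\end{equation}
They also argued that dense least squares cannot do better. This leaves open the complexity of the problem itself, over all algorithms, and its counterpart for the nonlinear operators that motivate the subject.

We answer both questions. Theorem~\ref{thm:main} shows that the optimal cost is $\eps^{-\kappa+o(1)}$, where
\[
\kappa=\max\Bigl\{\kappa_0,\ \frac{2c+2d}{a},\ \frac{p+d}{b}\Bigr\},\qquad
\kappa_0=\begin{cases}
2&\text{for linear $\A$ and Mat\'ern inputs},\\
2+d/c&\text{for linear $\A$ and unknown covariance},\\
2+2d/\omega&\text{for analytic $\A$ and Mat\'ern inputs}.
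\end{cases}
\]
In both linear problems this is strictly smaller than the exponent of \cite{CS} whenever $\kappa_{\rm in}>\kappa_{\rm out}$. In the analytic problem we assume only that $\A$ is bounded and holomorphic in a neighborhood of the test ball. If either of the last two terms dominates, then all such operators can be learned with the same cost exponent as linear ones.

The lower bounds count only the numbers that an algorithm reads from the data. In the Mat\'ern problems these may be arbitrary linear measurements of individual inputs and outputs, chosen adaptively. The bounds therefore apply to every architecture and training method, with any linear discretization of the data.

After reviewing the literature and fixing notation, we state the theorem in Section~\ref{sec:results} and explain its mechanisms in Section~\ref{sec:ideas}. The algorithms are analyzed in Section~\ref{sec:upper}, and the lower bounds are proved in Section~\ref{sec:lower}. Four lemmas are proved in Appendix~\ref{app}.

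\subsection{Related work}

A survey of the theory of operator learning is given in \cite{BFN}. Statistical rates for linear operators appear in \cite{dHKNS,JLBY,CS}. Cost is studied empirically in \cite{dHHQS}, and upper bounds for particular estimators are proved in \cite{CS,CSpdo,ABDM}. Our closest predecessor is \cite{CS}. From it we take the linear model, the triangular set of estimated blocks, the principle that easier blocks should use fewer samples, regression on an enlarged support, and the single-row and single-column hard instances. Our instance for unknown covariance is a high-dimensional version of the two-variable example in \cite[Section 5.2]{CS}.

Finite smoothness does not give algebraic rates for nonlinear operators \cite{AMP}, but holomorphy does. Polynomial approximation of holomorphic maps is developed in \cite{CD,DNSZ}. For inputs uniformly distributed on a cube, statistical rates are proved in \cite{RWZ}, and \cite{HWZ} gives minimax bounds that match in mean square but not in the supremum norm. Extrapolation to larger cubes is studied in \cite{ABW}. These statistical results concern other classes and designs, and they count samples. We know of no earlier matching bounds on total cost, over all algorithms, for the problems considered here.

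Our algorithms follow the multilevel Monte Carlo principle \cite{H98,Giles}; see \cite{HNTW} for a version for least squares. Moving the inverse covariance onto the basis is the wavelet--vaguelette device \cite{Donoho}. Extrapolating a Gaussian average to variance zero is the idea behind simulation--extrapolation \cite{CoSt}, which we carry out scale by scale.

Lower bounds for regression with a budget on observed coordinates appear in \cite{CSS,HK}. They use specially constructed designs, whereas our design is prescribed. Summing Assouad's divergences under a measurement budget is a technique from adaptive sensing \cite{ACD}, and an extra dimension factor like the one in $2c+2d$ is known under communication constraints \cite{ZL}. We also use a Gaussian average-case argument as in \cite{H92}, and an inequality for Gaussian mixtures from \cite{JZ}. Both are reproved below.

\subsection{Notation}

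All function spaces are on $\mathbb T^d$, and $\|u\|_{H^r}=\|(I-\Delta)^{r/2}u\|_{L^2}$. A \emph{multiscale basis} is an orthonormal basis $(\varphi_\lambda)$ of $L^2$ whose indices are split into levels $\Lambda_j$, $j\ge0$, with $\#\Lambda_j\asymp2^{jd}$, such that
\[
\|u\|_{H^r}\asymp|D^ru|,\qquad (D^ru)_\lambda:=2^{r|\lambda|}\langle u,\varphi_\lambda\rangle,
\]
for the finitely many indices $r$ that we use. Here $|\lambda|=j$ for $\lambda\in\Lambda_j$, and $|x|$ is the $\ell^2$ norm of a vector. Sufficiently regular wavelets qualify, and so does the real Fourier basis grouped into dyadic shells. Subscripts such as $j$, $\le j$ and $>j$ select levels of vectors and matrices. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

For a multi-index $\alpha$, $|\alpha|$ is its degree and $\He_\alpha$ is the Hermite polynomial, so that $\E\,\He_\alpha(g)\He_\beta(g)=\alpha!\,\mathbf 1_{\alpha=\beta}$ for standard Gaussian $g$. We write $\log$ for the logarithm in base $2$. Constants and $o(\cdot)$ terms depend only on the fixed parameters, and $\lesssim_{\log}$ hides powers of $\log(1/\eps)$.

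\section{Main results}\label{sec:results}

Assume $t>s$, $t'>s'$ and $r_1>s+d/2$, so that $a,b,\omega>0$. The pairs in \eqref{eq:model} are i.i.d., and $u_i,w_i$ are independent centered Gaussian fields. The loss is
\[
\err(\widehat\A,\A):=\sup_{\|u\|_{H^t}\le1}\|\widehat\A(u)-\A(u)\|_{H^{-t'}} .
\]
Fix $R,\rho>0$, $K>1$ and a multiscale basis. We study three problems.
\begin{description}
\item[\Lin] The operator is linear, with $\|\A\|_{H^s\to H^{-s'}}\le R$. The covariances of $u_i$ and $w_i$ are $(I-\Delta)^{-r_1}$ and $(I-\Delta)^{-r_2}$.
\item[\Cov] The operator is as in \Lin. The covariance matrices of $D^{r_1}u_i$ and $D^{r_2}w_i$ are unknown, with spectra in $[K^{-1},K]$.
\item[\Hol] The covariances are as in \Lin, and the basis is the Fourier basis or the periodized Meyer wavelet basis. The map $\A:H^s\to H^{-s'}$ is measurable. On the real points of
\[
\Omega:=\{u+v:\ u\text{ real},\ \|u\|_{H^t}\le1,\ v\in H^s_{\mathbb C},\ \|v\|_{H^s}<\rho\}
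\]
it agrees with a holomorphic map $\Omega\to H^{-s'}_{\mathbb C}$ that is bounded by $R$.
\end{description}
Problem \Lin\ is the model of \cite{CS}, and \Cov\ retains only the covariance bounds used in its proofs.

\begin{definition}[Algorithms and cost]
A \emph{query} selects an index $i$ and returns one linear functional of $u_i$ or of $f_i$. The functional must be continuous on a fixed Sobolev space that contains the field almost surely. A \emph{coefficient query} returns $\langle u_i,\varphi_\lambda\rangle$ or $\langle f_i,\varphi_\lambda\rangle$. An algorithm may choose each query using earlier answers and internal randomness.

Its \emph{sample size} is the worst-case number of pairs that it queries. Its \emph{cost} is the worst-case number of queries and operations on real numbers (arithmetic, comparison, rounding, elementary functions, and drawing a uniform variable). It is \emph{$\eps$-accurate} if $\err(\widehat\A,\A)\le\eps$ with probability at least $2/3$ on every instance of the problem.
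\end{definition}

Our algorithms return the coefficients of $\widehat\A$ in an explicit dictionary that does not depend on the data. The lower bounds allow any form of output.

\begin{theorem}[Sample and computational complexity]\label{thm:main}
For each of the three problems, take $\nu_0,\kappa_0$ from Table~\ref{tab} and set
\[
\nu:=\max\Bigl\{\nu_0,\frac{2c+d}{a},\frac pb\Bigr\},\qquad
\kappa:=\max\Bigl\{\kappa_0,\frac{2c+2d}{a},\frac{p+d}{b}\Bigr\}.
\]
The following statements hold as $\eps\to0$.
\begin{enumerate}
\item There is an $\eps$-accurate algorithm that uses only coefficient queries and has sample size at most $\eps^{-\nu-o(1)}$ and cost at most $\eps^{-\kappa-o(1)}$. In \Lin\ and \Cov\ the factors $\eps^{-o(1)}$ are powers of $\log(1/\eps)$.
\item Every $\eps$-accurate algorithm has sample size $\gtrsim\eps^{-\nu}$. Whatever its sample size and running time, it makes $\gtrsim\eps^{-\kappa}/\log^2(1/\eps)$ queries in the worst case. This holds for arbitrary queries in \Lin\ and \Hol, and for coefficient queries in \Cov.
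\end{enumerate}
\end{theorem}

\begin{proof}
The first part combines Propositions~\ref{prop:linear} and~\ref{prop:analytic}. The second is Proposition~\ref{prop:lower}.
\end{proof}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Problem & Coarse bias caused by input level $k$ & $\nu_0$ & $\kappa_0$\\ \hline
\Lin & none & $2$ & $2$\\ \hline
\Cov & $2^{-kc}$ & $2$ & $2+d/c$\\ \hline
\Hol & $2^{-k\omega}$ & $2+d/\omega$ & $2+2d/\omega$\\ \hline
\end{tabular}
\caption{The terms that distinguish the three problems.}\label{tab}
\end{table}

\begin{remark}[Comparison with dense least squares]
In the linear problems $1/\nu$ is the minimax exponent already found in \cite{CS}. The theorem shows that the exponent $\kappa_{\rm out}$ in \eqref{eq:dense} is a barrier for all algorithms. The exponent $\kappa_{\rm in}$ is not, since
\[
\max\Bigl\{2+\frac dc,\frac{2c+2d}{a}\Bigr\}\le\kappa_{\rm in}-\frac{d}{\min\{a,c\}} .
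\]
For example, let $d=t'=1$ and $s=s'=r_2=0$. If $r_1=t=2$, then \eqref{eq:dense} gives the cost $\eps^{-7/2}$, while $\nu=5/2$ and $\kappa=3$ in all three problems. Here the whole analytic class is learned at a lower cost than was known for linear operators. If $r_1=1$ and $t=4$, then the three problems have $\kappa=2$, $3$ and $4$.
\end{remark}

\begin{remark}[The analytic class]
Nothing beyond measurability is assumed outside $\Omega$, although most training inputs may fall there. A standard example is the map from $u$ to the mean-zero solution of $-\nabla\cdot(e^u\nabla v)=h$, for a fixed mean-zero $h\in H^{-1}$. Take $s>d/2$, $s'=-1$, and $\rho$ so small that $|\operatorname{Im}u|\le\pi/4$ on $\Omega$. The Lax--Milgram lemma then gives a bounded holomorphic extension, as in \cite{CD}. The lower bounds need only polynomials of degree at most two, so quadratic operators already determine both exponents of the analytic class.

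In \Lin, making the training inputs rougher never increases $\kappa$. In \Hol\ it eventually does, because $\omega\to0$. The cost exponent there is minimized at the positive root $c$ of $2c^2+(d-2a)c-d^2=0$, where its first two terms agree.
\end{remark}

\begin{remark}[Scope]
The regularity parameters are known, and the noise level is fixed. The $o(1)$ in \Hol\ tends to zero slowly, and we make no claim of practical efficiency for that algorithm. We do not treat analytic operators with unknown covariance, or determine the number of arbitrary linear queries needed in \Cov.
\end{remark}

\section{Main ideas}\label{sec:ideas}

\subsection{Sample allocation by slack}

Put $z=D^{r_1}u$, $y=D^{-s'}f$ and $\xi=D^{-s'}w$. Then
\begin{equation}\label{eq:moments}
\E|z_j|^2\lesssim2^{jd},\qquad \E|\xi_{j'}|^2\lesssim2^{j'p}.
\end{equation}
In the linear problems also $\E|y_{j'}|^2\lesssim2^{j'p}$, because $\E\|u\|_{H^s}^2\lesssim1$. Both linear problems reduce to estimating a matrix in the same weighted norm.

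\begin{lemma}[Matrix formulation]\label{lem:matrix}
In \Lin\ let $\Theta=\E\,yz^\top$. In \Cov\ let $\Theta$ be the matrix for which $y=\Theta z+\xi$. In both cases $\|\Theta D^c\|\lesssim1$, and every finitely supported $\widehat\Theta$ defines an operator $\widehat\A$ with
\[
\err(\widehat\A,\A)\asymp\|D^{-b}(\widehat\Theta-\Theta)D^{c-a}\| .
\]
\end{lemma}

\begin{proof}
Let $\widehat{\mathcal K}$ be the operator with matrix $D^{s'}\widehat\Theta D^{-r_1}$. In \Cov, the matrix of $\A$ is $D^{s'}\Theta D^{-r_1}$, and we take $\widehat\A=\widehat{\mathcal K}$. The claims follow from the norm equivalences.

In \Lin, $D^{s'}\Theta D^{-r_1}$ is the matrix of $\mathcal K=\A(I-\Delta)^{-r_1}$, and we take $\widehat\A=\widehat{\mathcal K}(I-\Delta)^{r_1}$. This is an expansion in the operators $\varphi_{\lambda'}\otimes(I-\Delta)^{r_1}\varphi_\lambda$. We have $\|\mathcal K\|_{H^{s-2r_1}\to H^{-s'}}\le R$ and $\err(\widehat\A,\A)=\|\widehat{\mathcal K}-\mathcal K\|_{H^{t-2r_1}\to H^{-t'}}$. The norm equivalences for these indices give the claims.
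\end{proof}

Suppose that the target accuracy is $2^{-L}$. A block is indexed by an input level $j$, an output level $j'$, and a third index $k$ that is zero in the linear problems. We keep the blocks whose \emph{slack}
\begin{equation}\label{eq:slack}
\sigma:=L-ja-k\omega-j'b
\end{equation}
is nonnegative, and give each of them
\begin{equation}\label{eq:n}
n(j,k,j'):=\bigl\lceil2^{j(2c+d)+k(2\omega+d)+j'p+2\sigma}\bigr\rceil
\end{equation}
samples. The four nonnegative numbers $ja$, $k\omega$, $j'b$ and $\sigma$ add up to $L$. Hence
\begin{equation}\label{eq:simplex}
je_1+ke_2+j'e_3+\sigma e_4\le L\max\{e_1/a,\ e_2/\omega,\ e_3/b,\ e_4\}
\end{equation}
for any $e_1,\dots,e_4$, and the term $e_2/\omega$ can be omitted if $k=0$. All our operation counts reduce to this inequality.

\idea{I}{Give each block its own sample size and input resolution, and never form a Gram matrix. The cost is then decided at the vertices of a simplex.}

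\subsection{Bias from unresolved input scales}

Suppose that input level $k$ is not read. In \Lin\ this does not bias the cross-moments at other levels. In \Cov\ the level may be correlated with a coarse coordinate, and can shift its regression coefficient by $2^{-kc}$.

In \Hol\ a bias appears even when the levels are independent. The operator may contain the squared $H^s$ norm of level $k$, whose mean is of order $2^{-k\omega}$. To an algorithm that ignores the level, this term looks like a constant, yet it vanishes at $u=0$. We remove such terms, of all degrees at once, by treating the input variances as functions of a complex variable and expanding in that variable. The order in this expansion is the index $k$.

\idea{II}{Nonlinearity adds a third direction to the set of blocks. Along it the bias decays like $2^{-k\omega}$, while the variance and the work per sample each grow like $2^{kd}$.}

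\subsection{The information in one query}

Consider $m$ unknown coefficients of size $\pm\delta$. One complete pair carries Kullback--Leibler information of order $\delta^2$ about each of them. We show that one linear query carries information of order $\delta^2$, up to a logarithm, about all of them together. The same bound holds for detecting the perturbation $\delta(|g|^2-m)$ of a regression on $g\sim\cN(0,I_m)$, although that perturbation changes the value at the origin by $\delta m$.

\idea{III}{On the hard instances, adaptive partial reading of many pairs is no cheaper, up to logarithms, than reading a whole level of the minimal number of pairs.}

\section{Upper bounds}\label{sec:upper}

\subsection{Linear operators}

\begin{algo}{Construction of $\widehat\Theta$}
\noindent For each $(j,j')$ with $\sigma=L-ja-j'b\ge0$, compute $\widehat\Theta_{j',j}$ from the first $n$ pairs as follows. All other blocks are zero.

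\smallskip\noindent\textbf{Problem \Lin.} Take $n=n(j,0,j')$ and $\widehat\Theta_{j',j}=n^{-1}\sum_{i\le n}y_{i,j'}z_{i,j}^\top$.

\smallskip\noindent\textbf{Problem \Cov.} Take $n=\lceil CL\rceil\,n(j,0,j')$ and $J=j+\lceil\sigma/c\rceil$, with $C$ a large constant. Let $Y$ and $Z$ have columns $y_{i,j'}$ and $z_{i,\le J}$, for $i\le n$. Starting from $X=0$, repeat
\[
X\leftarrow X+(2Kn)^{-1}(Y-XZ)Z^\top
\]
$\lceil CL\rceil$ times. Let $\widehat\Theta_{j',j}$ consist of the columns of $X$ at level $j$.
\end{algo}

\begin{proposition}[Upper bound for linear operators]\label{prop:linear}
In \Lin\ and \Cov, for a suitable $L=\log(1/\eps)+O(\log\log(1/\eps))$, this algorithm is $\eps$-accurate. Its sample size is $\lesssim_{\log}\eps^{-\nu}$ and its cost is $\lesssim_{\log}\eps^{-\kappa}$.
\end{proposition}

\begin{proof}
We first find an event $\mathcal G$ of probability $1-o(1)$ such that every retained block satisfies
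\begin{equation}\label{eq:block}
\E\bigl[\|\widehat\Theta_{j',j}-\Theta_{j',j}\|\,\mathbf 1_{\mathcal G}\bigr]\lesssim2^{-jc-\sigma}.
\end{equation}
In \Lin\ the estimator is unbiased, and no event is needed. Gaussian fourth moments and \eqref{eq:moments} give
\[
\E\|\widehat\Theta_{j',j}-\Theta_{j',j}\|_F^2\le n^{-1}\E|y_{j'}|^2|z_j|^2\lesssim n^{-1}2^{j'p+jd}\le2^{-2jc-2\sigma}.
\]

In \Cov\ the matrix $Z$ has $\lesssim2^{jd+\sigma d/c}\le2^{jd+2\sigma}$ rows, since $c>d/2$. Thus $n$ exceeds a large multiple of the number of rows plus $L$. Under this condition a Gaussian sample covariance lies between one half and twice the population covariance with probability at least $1-2e^{-L}$ \cite[Theorem 4.6.1]{V}. Let $\mathcal G$ be the event that this happens for all $O(L^2)$ blocks. On $\mathcal G$ the spectrum of $ZZ^\top/n$ lies in $[(2K)^{-1},2K]$.

Let $\Sigma$ be the covariance of $z$. The population regression matrix of $y_{j'}$ on $z_{\le J}$ is
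\[
\bar X=\Theta_{j',\le J}+\Theta_{j',>J}\,\Sigma_{>J,\le J}\,(\Sigma_{\le J,\le J})^{-1}.
\]
By Lemma~\ref{lem:matrix}, the second term has norm $\lesssim2^{-Jc}\le2^{-jc-\sigma}$. The residual $y_{j'}-\bar Xz_{\le J}$ is independent of $z_{\le J}$ by joint Gaussianity, and its second moment is at most $\E|y_{j'}|^2$. Hence, when the spectral bound holds, the least-squares solution $X^*=YZ^\top(ZZ^\top)^{-1}$ satisfies
\[
\E\bigl[\|(X^*-\bar X)_{\cdot,j}\|_F^2\mid Z\bigr]\lesssim2^{j'p}\operatorname{tr}\bigl[((ZZ^\top)^{-1})_{j,j}\bigr]\lesssim n^{-1}2^{j'p+jd}.
\]
On $\mathcal G$, each iteration multiplies $\|X-X^*\|_F$ by at most $1-(2K)^{-2}$. Moreover $\|X^*\|_F^2\le2K\|Y\|_F^2/n$, and the right side has mean $\lesssim2^{j'p}$. As $j,j',\sigma=O(L)$, the iteration error is negligible for large $C$. This proves \eqref{eq:block}.

Block $(j',j)$ has weight $2^{j(c-a)-j'b}$ in the loss. Each retained block therefore contributes $O(2^{-L})$ in expectation on $\mathcal G$. The discarded blocks contribute at most a constant times $\sum_{ja+j'b>L}2^{-ja-j'b}\lesssim L2^{-L}$. By Markov's inequality the error is $O(L^22^{-L})$ with probability at least $2/3$.

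The bound on the sample size follows from \eqref{eq:n} and \eqref{eq:simplex}. In \Lin\ a block costs $O(n2^{(j+j')d})$. In \Cov\ an iteration costs $O(n2^{(J+j')d})$. Up to powers of $L$, these are
\[
2^{j(2c+2d)+j'(p+d)+2\sigma}\qquad\text{and}\qquad2^{j(2c+2d)+j'(p+d)+(2+d/c)\sigma}.
\]
By \eqref{eq:simplex}, each is at most $2^{\kappa L}$ for the corresponding $\kappa$.
\end{proof}

\subsection{Analytic operators}

We use the Fourier basis. Meyer wavelets are band-limited, so the Fourier coefficients up to level $j$ are obtained from the Meyer coefficients up to level $j+O(1)$ by fast Fourier transforms. This costs only a logarithmic factor.

Let $x_\lambda$ be the coefficient of $u$, rescaled to have variance $2^{-2c|\lambda|}$ under the input law. Then $|x|\asymp\|u\|_{H^s}$. The test ball becomes an ellipsoid $\mathcal B$ whose axes are the coordinate axes, and $|D^ax|\lesssim1$ on $\mathcal B$. The model reads $y=G(x)+\xi$. After changing $\rho$ and $R$ by constant factors, $G$ is holomorphic and bounded by $R$ in the complex ball of radius $\rho$ about each point of $\mathcal B$. The loss is equivalent to $\sup_{x\in\mathcal B}|D^{-b}(\widehat G(x)-G(x))|$.

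Fix $\mu$ with $\max\{d,2(c-a)\}<\mu<2c$. For large $L$, and a constant $C_1$ chosen in Appendix~\ref{app:expansion}, set
\[
j_0=\Bigl\lceil\frac{\log L}{\mu}\Bigr\rceil,\qquad
j_1=\Bigl\lceil\frac{\log(L/\log L)}{d}\Bigr\rceil,\qquad
q=\Bigl\lceil\frac{C_1L}{\log L}\Bigr\rceil,\qquad
\eta=\frac1{\sqrt{\log L}} .
\]
Then $j_0\le j_1$, $2^{dj_1}\asymp q=o(L)$, and $2^{-\eta j_0}/\eta\to0$.

The \emph{center} $x^\circ\in\mathcal B$ of a point $x\in\mathcal B$ is obtained by setting the levels $\ge j_0$ to zero and rounding the other coordinates toward zero, to multiples of $2^{-cj_0}(\#\Lambda_{<j_0})^{-1/2}$. There are at most $2^{O(j_02^{dj_0})}=2^{o(L)}$ centers, and they can be listed at that cost. The displacement $h=x-x^\circ$ satisfies
\begin{equation}\label{eq:h}
|h_{<j_0}|\le2^{-cj_0},\qquad|D^ah_{\ge j_0}|\lesssim1 .
\end{equation}

Let $S$ be diagonal with entries $S_\lambda=2^{-c\max\{|\lambda|,j_0\}}$. For $i=0,1$ define weights and sets of multi-indices by
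\[
\mathsf w_i(\lambda)=|\lambda|\,\mathbf 1_{|\lambda|\ge j_i},\qquad
I_i(j)=\Bigl\{\alpha:\ |\alpha|\le q,\ \sum_\lambda\alpha_\lambda\mathsf w_i(\lambda)=j\Bigr\}.
\]
We use two vectors indexed by $\alpha\in I_0(j)$:
\begin{equation}\label{eq:features}
\mathsf m_j(h)_\alpha=\frac{(S^{-1}h)^\alpha}{\sqrt{\alpha!}},\qquad
\psi_{j,k}(g)_\alpha=\frac1{\sqrt{\alpha!}}\sum_{\beta\in I_1(k)}\frac{(-1/2)^{|\beta|}}{\beta!}\,\He_{\alpha+2\beta}(g).
\end{equation}

\begin{algo}{Construction of $\widehat G$}
\noindent For each center $x^\circ$, carry out the following steps.

\smallskip\noindent\textbf{Step 1: Localization.} Read the input levels $<j_0$ of fresh pairs, and accept a pair $(x,y)$ with probability
\begin{equation}\label{eq:accept}
\exp\Bigl(\tfrac12|D^cx_{<j_0}|^2-\tfrac12\,2^{2cj_0}|x_{<j_0}-x^\circ|^2-|D^cx^\circ|^2\Bigr).
\end{equation}
Stop after $\lceil2^{\nu L}\rceil$ acceptances. For the accepted pairs $(x_i,y_i)$ write $g_i=S^{-1}(x_i-x^\circ)$.

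\smallskip\noindent\textbf{Step 2: Multilevel averages.} For each $(j,k,j')$ with nonnegative slack, take $n=n(j,k,j')$ and compute
\[
\widehat\Theta_{j,k,j'}=\frac1n\sum_{i\le n}y_{i,j'}\,\psi_{j,k}(g_i)^\top .
\]

\noindent\textbf{Output.} At a point $x$ with center $x^\circ$, level $j'$ of $\widehat G(x)$ is $\sum_{j,k}\widehat\Theta_{j,k,j'}\,\mathsf m_j(x-x^\circ)$, summed over the retained blocks.
\end{algo}

\begin{proposition}[Upper bound for analytic operators]\label{prop:analytic}
In \Hol, for a suitable $L=(1+o(1))\log(1/\eps)$ and with a cap on the number of trials in Step 1, this algorithm is $\eps$-accurate. Its sample size is at most $\eps^{-\nu-o(1)}$ and its cost is at most $\eps^{-\kappa-o(1)}$.
\end{proposition}

The proof uses two lemmas, established in Appendices~\ref{app:features} and~\ref{app:expansion}. In both, $g$ is a standard Gaussian sequence and $L$ is large.

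\begin{lemma}[Size of the features]\label{lem:features}
Uniformly over $j,k=O(L)$ and $h$ satisfying \eqref{eq:h},
\[
|\mathsf m_j(h)|\lesssim2^{j(c-a)},\qquad\#I_0(j)\le2^{dj+o(L)},\qquad\E|\psi_{j,k}(g)|^2\le2^{d(j+k)+o(L)} .
\]
The vector $\psi_{j,k}(g)$ can be computed with $2^{d(j+k)+o(L)}$ coefficient queries and operations.
\end{lemma}

\begin{lemma}[Two-parameter expansion]\label{lem:expansion}
For each center $x^\circ$ there are a polynomial $T$ and an event $\mathcal E$, determined by $g$, with the following properties.
\begin{enumerate}
\item $\Prob(\mathcal E^c)\le2^{-4\nu L}$. The variable $\widetilde G=G(x^\circ+Sg)\mathbf 1_{\mathcal E}$ satisfies $|\widetilde G|\le R$ and $\|\widetilde G-T(Sg)\|_{L^2}\lesssim2^{-\nu L}$.
\item Put $\Theta_{j,k}=\E[T(Sg)\psi_{j,k}(g)^\top]$. If $x=x^\circ+h\in\mathcal B$ has center $x^\circ$, then
\[
|\Theta_{j,k}\mathsf m_j(h)|\le2R\,2^{-j(a-\eta)-k(\omega-\eta)},\qquad
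\Bigl|G(x)-\sum_{j,k\ge0}\Theta_{j,k}\mathsf m_j(h)\Bigr|\lesssim2^{-\nu L}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:analytic}]
\emph{Step 1: the accepted pairs.} If $B\ge2A>0$, then
\[
\sup_{v\in\R}\tfrac12\bigl(Av^2-B(v-v_0)^2\bigr)=\frac{ABv_0^2}{2(B-A)}\le Av_0^2 .
\]
Taking $A=2^{2c|\lambda|}$ and $B=2^{2cj_0}$, and recalling that $2c>1$, we see that \eqref{eq:accept} is at most one. It is proportional to the density of $\cN(x^\circ,S^2)$ with respect to the input law $\cN(0,D^{-2c})$. The accepted pairs are therefore i.i.d., with $g_i$ standard Gaussian and independent of the noise. The overall probability of acceptance is
\[
e^{-|D^cx^\circ|^2}\prod_{|\lambda|<j_0}2^{-c(j_0-|\lambda|)}\ge\exp\bigl(-C2^{2(c-a)_+j_0}-C2^{dj_0}\bigr)=2^{-o(L)},
\]
by the choice of $\mu$. We cap the total number of trials at ten times its mean, which is $2^{\nu L+o(L)}$. The cap is exceeded with probability at most $1/10$, and we analyze the uncapped algorithm below. By \eqref{eq:simplex}, $n(j,k,j')\le\lceil2^{\nu L}\rceil$, so enough pairs are available.

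\emph{Step 2: retained blocks.} With probability $1-o(1)$, the event $\mathcal E$ holds for every accepted pair. We may thus replace $y$ by $\widetilde G+\xi$ in all averages. Let $\Theta_{j,k,j'}$ consist of the rows of $\Theta_{j,k}$ at level $j'$. By Lemma~\ref{lem:expansion} and the Cauchy--Schwarz inequality, the bias of $\widehat\Theta_{j,k,j'}$ has squared Frobenius norm $\lesssim2^{-2\nu L}\E|\psi_{j,k}|^2$. Since $\widetilde G$ is bounded and $\xi$ is independent of $g$, the variance is $\lesssim n^{-1}2^{j'p}\E|\psi_{j,k}|^2$. The second bound dominates the first, so Lemma~\ref{lem:features} and \eqref{eq:n} give
\[
\E\|\widehat\Theta_{j,k,j'}-\Theta_{j,k,j'}\|_F\le2^{-jc-k\omega-\sigma+o(L)} .
\]
In the loss, this error is multiplied by at most $2^{-j'b}\sup_h|\mathsf m_j(h)|\lesssim2^{j(c-a)-j'b}$. By \eqref{eq:slack} the product is $2^{-L+o(L)}$. We sum over the $O(L^3)$ blocks and the $2^{o(L)}$ centers. By Markov's inequality, the total is at most $2^{-L+o(L)}$ with probability at least $9/10$.

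\emph{Step 3: discarded blocks.} Let $\eta'=\eta/\min\{a,\omega\}$. By Lemma~\ref{lem:expansion}, the remaining error is at most a constant times
\[
2^{-\nu L}+\sum_{ja+k\omega+j'b>L}2^{-(1-\eta')(ja+k\omega+j'b)}\le2^{-L+o(L)} .
\]
The total error is thus at most $2^{-L+o(L)}$ with probability at least $4/5-o(1)$.

\emph{Step 4: cost.} Localization costs $2^{\nu L+o(L)}$, and $\nu\le\kappa$. By Lemma~\ref{lem:features}, a block costs at most
\[
n\,2^{d(j+k+j')+o(L)}=2^{j(2c+2d)+k(2\omega+2d)+j'(p+d)+2\sigma+o(L)} .
\]
This is at most $2^{\kappa L+o(L)}$ by \eqref{eq:simplex}, and summing over blocks and centers preserves the bound.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{proposition}[Lower bound for all algorithms]\label{prop:lower}
Consider an $\eps$-accurate algorithm with sample size $N$ that makes at most $M$ queries. In \Cov, assume that they are coefficient queries. For small $\eps$,
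\[
N\gtrsim\eps^{-\nu},\qquad M\gtrsim\eps^{-\kappa}/\log^2(1/\eps).
\]
\end{proposition}

\subsection{Two finite-dimensional experiments}

We work in a multiscale basis that diagonalizes both covariances. In \Lin\ and \Hol\ this is the Fourier basis, which we may use because arbitrary queries are allowed. In \Cov\ we keep the given basis and let $D^{r_1}u$ and $D^{r_2}w$ have identity covariance. In this section each input coefficient is divided by its standard deviation, and each output coefficient by that of its noise. Fix $\lambda_0\in\Lambda_0$ and a level $j$, and put $m=\#\Lambda_j$.

In the \emph{input experiment}, $g\in\R^m$ is level $j$ of the input. The operator has a single nonzero output coefficient, at $\lambda_0$, equal to $F(g)$. Its observed value is
\[
y=F(g)+\xi,\qquad g\sim\cN(0,I_m),\quad\xi\sim\cN(0,1).
\]
For $F(g)=\langle\theta,g\rangle$, the corresponding linear operator $\A_\theta$ satisfies
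\begin{equation}\label{eq:in}
\|\A_\theta\|_{H^s\to H^{-s'}}\asymp2^{jc}|\theta|,\qquad\err(\A_\theta,\A_{\theta'})\asymp2^{j(c-a)}|\theta-\theta'| .
\end{equation}

In the \emph{output experiment}, $g\in\R$ is the input coefficient at $\lambda_0$, and the operator sends it to $\theta g$ at level $j$. We observe $y=\theta g+\xi$ with $\xi\sim\cN(0,I_m)$, and
\begin{equation}\label{eq:out}
\|\A_\theta\|_{H^s\to H^{-s'}}\asymp2^{-j(r_2+s')}|\theta|,\qquad\err(\A_\theta,\A_{\theta'})\asymp2^{-j(r_2+s'+b)}|\theta-\theta'| .
\end{equation}
A linear operator of norm at most $R/(1+\rho)$ is admissible in all three problems.

In both experiments, the remaining coefficients of a pair are independent of $(g,y)$ and have a known law. We regard them as internal randomness. One of $g,y$ is a scalar and the other is a vector. An \emph{opening} reveals the scalar of a new pair. A \emph{probe} reveals the inner product of the vector of an opened pair with a unit vector $v$, which is orthogonal to the directions already used on that pair.

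By Gram--Schmidt orthogonalization, $M$ queries can be simulated by at most $M$ openings and $M$ probes. Coefficient queries in the present basis give coordinate probes. We number the pairs in order of opening. The \emph{transcript} consists of the internal randomness and all answers.

The next two lemmas are proved in Appendices~\ref{app:linear} and~\ref{app:quadratic}. Let $P_\theta$ be the law of the transcript under $\A_\theta$, and let $\theta^{(l)}$ be $\theta$ with the sign of coordinate $l$ reversed.

\begin{lemma}[Linear perturbations]\label{lem:linear}
Let $\theta\in\{\pm\delta\}^m$, and in the input experiment assume $\delta m\le1$. In both experiments,
\[
\sum_{l=1}^m\KL(P_\theta\|P_{\theta^{(l)}})\lesssim\delta^2M\log(2M).
\]
In the input experiment with coordinate probes, also $\KL(P_\theta\|P_0)\lesssim\delta^2M\log(2M)$.
\end{lemma}

\begin{lemma}[Quadratic perturbations]\label{lem:quadratic}
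Let $\delta$ be sufficiently small and $\delta m\le1$. Suppose that an algorithm in the input experiment decides between $F=0$ and $F(g)=\delta(|g|^2-m)$, and is correct with probability at least $2/3$ in both cases. Then $M\gtrsim\delta^{-2}/\log^2(1/\delta)$.
\end{lemma}

\subsection{The barriers}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We begin with Assouad's argument. Suppose that the operators $\A_\theta$, $\theta\in\{\pm\delta\}^m$, are admissible and that Lemma~\ref{lem:linear} applies. Suppose also that two of them are more than $2\eps$ apart whenever their parameters differ in at least $m/10$ coordinates. We claim that
\begin{equation}\label{eq:assouad}
N\gtrsim\delta^{-2},\qquad M\log(2M)\gtrsim m\,\delta^{-2}.
\end{equation}
The divergence between neighboring parameters for $N$ complete pairs is $2N\delta^2$. Thus, if either inequality fails with a small enough constant, then $m^{-1}\sum_l\KL(P_\theta\|P_{\theta^{(l)}})\le1/50$ for every $\theta$. By Pinsker's inequality, the average total variation distance between neighbors is then at most $1/10$. Under the uniform prior, every estimator of $\theta$ therefore has at least $0.45m$ wrong signs on average. It has at least $m/10$ wrong signs with probability at least $0.35>1/3$. Applied to the $\A_\theta$ nearest to $\widehat\A$, this contradicts $\eps$-accuracy.

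Below, $c_0$ is a small constant that ensures admissibility, and $C$ is a large constant chosen after it.

\paragraph{Case 1: coarse scales.} Use the input experiment with $j=0$ and $\delta=C\eps$. Then \eqref{eq:assouad} gives $M\ge N\gtrsim\eps^{-2}$.

\paragraph{Case 2: fine input scales.} Use the input experiment with the largest $j$ such that $2^{-ja}\ge C\eps$, and take $\delta=c_02^{-jc}m^{-1/2}$. Since $c>d/2$, we have $\delta m\le1$. By \eqref{eq:in}, the hypotheses of \eqref{eq:assouad} hold, so
\[
N\gtrsim\eps^{-(2c+d)/a},\qquad M\log(2M)\gtrsim\eps^{-(2c+2d)/a}.
\]

\paragraph{Case 3: fine output scales.} Use the output experiment with the largest $j$ such that $2^{-jb}\ge C\eps$, and take $\delta=c_02^{j(r_2+s')}m^{-1/2}$. If $p>0$, then $\delta^{-2}\asymp2^{jp}$. Hence \eqref{eq:out} and \eqref{eq:assouad} give
\[
N\gtrsim\eps^{-p/b},\qquad M\log(2M)\gtrsim\eps^{-(p+d)/b}.
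\]

If $p=0$, it suffices to show $M>m/2$. Draw $\theta\sim\cN(0,\delta^2I_m)$, so that $\A_\theta$ is admissible with probability $1-o(1)$. Reveal all inputs and all noise. Each query then amounts to a linear functional of $\theta$. After at most $m/2$ queries the posterior is Gaussian, with covariance $\delta^2$ times a projection of rank at least $m/2$. By Anderson's inequality, every ball of radius $\delta\sqrt m/2$ has posterior mass at most $\Prob(\chi^2_{\lceil m/2\rceil}\le m/4)=o(1)$. By \eqref{eq:out}, the set $\{\theta:\err(\widehat\A,\A_\theta)\le\eps\}$ lies in such a ball. This contradicts $\eps$-accuracy.

Cases 1--3 apply to all three problems and complete the proof for \Lin.

\paragraph{Case 4: correlated scales in \Cov.} Take the largest $j$ with $2^{-jc}\ge C\eps$, and let $\delta=c_02^{-jc}m^{-1/2}$, so that $\delta m\le1$. Let $\mathbf e=m^{-1/2}(1,\dots,1)$. Change the law of $z=D^{r_1}u$ at level $j$ by setting
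\[
z_j=g+\varrho\,z_{\lambda_0}\mathbf e,
\]
where $g$ is standard Gaussian and independent of the other levels. The covariance of $z$ has spectrum in $[(1-\varrho)^2,(1+\varrho)^2]$. It is therefore admissible for a small fixed $\varrho=\varrho(K)>0$.

Compare the zero operator with the linear operator given by
\[
F(g)=\delta\sqrt m\,\langle\mathbf e,g\rangle=c_02^{-jc}\bigl(\langle\mathbf e,z_j\rangle-\varrho z_{\lambda_0}\bigr).
\]
This operator has norm $\lesssim c_0$. Its value at $\varphi_{\lambda_0}$ shows that its distance from zero in the loss is $\gtrsim c_0\varrho2^{-jc}$, and hence exceeds $2\eps$. The coefficient $z_{\lambda_0}$ is independent of $(g,y)$ and may be treated as internal randomness. Coefficient queries at level $j$ are then coordinate probes of $g$. An accurate algorithm distinguishes the two operators, so Lemma~\ref{lem:linear} and Pinsker's inequality give
\[
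M\log(2M)\gtrsim\delta^{-2}\asymp\eps^{-2-d/c}.
\]
This bound holds even if the algorithm is told the covariance.

\paragraph{Case 5: quadratic terms in \Hol.} Take the largest $j$ with $2^{-j\omega}\ge C\eps$, and let $\delta=c_02^{-2jc}$, so that $\delta m\le1$. Compare $F=0$ with $F(g)=\delta(\sum_lg_l^2-m)$. The second operator is a polynomial and is bounded by $O(c_0)$ on $\Omega$, so it is admissible. At $u=0$ the two operators differ by an amount of order $\delta m\asymp c_02^{-j\omega}$, which exceeds $2\eps$.

The divergence for $N$ complete pairs is $N\,\E F(g)^2/2=N\delta^2m$. Together with Lemma~\ref{lem:quadratic}, this gives
\[
N\gtrsim2^{j(4c-d)}\asymp\eps^{-2-d/\omega},\qquad M\log^2(1/\eps)\gtrsim2^{4jc}\asymp\eps^{-2-2d/\omega}.
\]
Taking the largest of the bounds that apply to each problem proves the proposition.
\end{proof}

\appendix
\section{Auxiliary materials}\label{app}

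\subsection{Size of the features}\label{app:features}

\begin{proof}[Proof of Lemma~\ref{lem:features}]
Put $v_\lambda=2^{-(c-a)\mathsf w_0(\lambda)}h_\lambda/S_\lambda$. By \eqref{eq:h}, $|v|\lesssim1$. Therefore
\[
|\mathsf m_j(h)|^2=2^{2j(c-a)}\sum_{\alpha\in I_0(j)}\frac{v^{2\alpha}}{\alpha!}\le2^{2j(c-a)}e^{|v|^2}\lesssim2^{2j(c-a)} .
\]

Next we count the set $\bigcup_{l\le j}I_i(l)$. The part of a multi-index below level $j_i$ has at most $\binom{q+\#\Lambda_{<j_i}}{q}\le2^{q+\#\Lambda_{<j_i}}=2^{o(L)}$ possible values. For the remaining part, bound the indicator of having weight $l\le j$ by $2^{(d+\eta)(j-l)}$ and sum over all multi-indices. This gives at most
\[
2^{(d+\eta)j}\prod_{|\lambda|\ge j_i}\bigl(1-2^{-(d+\eta)|\lambda|}\bigr)^{-1}\le2^{(d+\eta)j}\exp\bigl(C2^{-\eta j_0}/\eta\bigr)
\]
possibilities. The union thus has at most $2^{dj+o(L)}$ elements.

By orthogonality of the Hermite polynomials,
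\[
\E\,\psi_{j,k}(g)_\alpha^2=\sum_{\beta\in I_1(k)}4^{-|\beta|}\frac{(\alpha+2\beta)!}{\alpha!\,\beta!\,\beta!}\le3^{3q}\,\#I_1(k),
\]
since each multinomial coefficient is at most $3^{|\alpha|+2|\beta|}$. Summing over $\alpha$ and using $q=o(L)$ gives the second-moment bound.

The union counted above can be listed by adding indices in nondecreasing order until the degree or the weight is exceeded. This takes $L^{O(1)}$ operations per element. Each term in \eqref{eq:features} involves at most $2q$ coordinates of $g$ and costs $L^{O(1)}$ operations. Direct summation therefore has the stated cost.
\end{proof}

\subsection{Two-parameter expansion}\label{app:expansion}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Let $T=\sum_{n\le q}T_n$ be the Taylor polynomial of $v\mapsto G(x^\circ+v)$. Cauchy's estimate gives, for every $n$ and every complex $v\in\ell^2$,
\begin{equation}\label{eq:cauchy}
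|T_n(v)|\le R(|v|/\rho)^n .
\end{equation}
For a diagonal $S'$, Gaussian concentration gives
\begin{equation}\label{eq:conc}
\Prob\bigl(|S'g|>\|S'\|_F+r\bigr)\le e^{-r^2/(2\|S'\|^2)},\qquad(\E|S'g|^n)^{1/n}\le\|S'\|_F+C\sqrt n\,\|S'\| .
\end{equation}

\emph{Step 1: polynomial approximation.} We have
\[
|h|\lesssim L^{-\min\{a,c\}/\mu},\qquad\|S\|_F\lesssim L^{-\omega/(2\mu)},\qquad\|S\|\le L^{-c/\mu}.
\]
Fix $0<\upsilon<\mu^{-1}\min\{a,\ \omega/2,\ c-\mu/2\}$. Set $r=\rho L^{-\upsilon}$, $C_1=\nu/\upsilon$ and $\mathcal E=\{|Sg|\le r\}$. For large $L$ we have $|h|\le r$ and $\|S\|_F\le r/2$. Since $2c/\mu-2\upsilon>1$, \eqref{eq:conc} gives $\Prob(\mathcal E^c)\le2^{-4\nu L}$. By \eqref{eq:cauchy},
\begin{equation}\label{eq:remainder}
|G(x^\circ+v)-T(v)|\le RL^{-\upsilon q}\le R\,2^{-\nu L}\qquad\text{for }|v|\le r .
\end{equation}
Also $q\|S\|^2\to0$, so $\|Sg\|_{L^{4q}}\le\rho/2$, and hence $\|T(Sg)\|_{L^4}\le2R$. It follows that $\|T(Sg)\mathbf 1_{\mathcal E^c}\|_{L^2}\le2R\,2^{-\nu L}$. This proves the first part.

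\emph{Step 2: a generating function.} Let $T^J(v)=T(v_{\le J})$, a polynomial in finitely many variables. For complex sequences $v$ and $\mathsf t$,
\begin{equation}\label{eq:generating}
\E\,T^J\bigl(v+\sqrt{1-\mathsf t}\,Sg\bigr)=\sum_{\alpha,\beta}\frac{(S^{-1}v)^\alpha}{\alpha!}\,\frac{(-\mathsf t/2)^\beta}{\beta!}\,\E\bigl[T^J(Sg)\He_{\alpha+2\beta}(g)\bigr].
\end{equation}
The square root acts coordinatewise, and its branch is immaterial because $g$ is symmetric. To verify the identity, replace $T^J(Sg)$ by $e^{\langle\theta,g\rangle}$ and use $\E\,e^{\langle\theta,g\rangle}\He_\alpha(g)=\theta^\alpha e^{|\theta|^2/2}$. Both sides become $\exp\sum_\lambda\bigl(\theta_\lambda v_\lambda/S_\lambda+(1-\mathsf t_\lambda)\theta_\lambda^2/2\bigr)$. Comparing powers of $\theta$ proves the identity for every monomial. Only terms supported on levels $\le J$ with $|\alpha|+2|\beta|\le q$ contribute to \eqref{eq:generating}.

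Now take $v_\lambda=\zeta^{\mathsf w_0(\lambda)}h_\lambda$ and $\mathsf t_\lambda=\tau^{\mathsf w_1(\lambda)}$. Then \eqref{eq:generating} is a polynomial in $(\zeta,\tau)$,
\[
\Phi^J(\zeta,\tau)=\sum_{j,k}\zeta^j\tau^k\,\Theta^J_{j,k}\mathsf m_j(h),\qquad\Theta^J_{j,k}:=\E\bigl[T^J(Sg)\psi_{j,k}(g)^\top\bigr],
\]
and $\Phi^J(1,1)=T^J(h)$.

\emph{Step 3: a bound on a bidisc.} Let $|\zeta|\le2^{a-\eta}$ and $|\tau|\le2^{\omega-\eta}$. By \eqref{eq:h}, $|v|\le2^{-cj_0}+C2^{-\eta j_0}\le\rho/4$. The numbers $S'_\lambda=|1-\mathsf t_\lambda|^{1/2}S_\lambda$ vanish for $|\lambda|<j_1$. For $|\lambda|\ge j_1$ they satisfy $(S'_\lambda)^2\le2\cdot2^{-(d+\eta)|\lambda|}$, because $\omega=2c-d$. Thus
\[
\|S'\|_F^2\lesssim2^{-\eta j_1}/\eta\to0,\qquad q\|S'\|^2\lesssim2^{-\eta j_1}\to0 .
\]
By \eqref{eq:conc}, $\|S'g\|_{L^q}\le\rho/4$. Minkowski's inequality and \eqref{eq:cauchy} now give $|\Phi^J|\le R\sum_n2^{-n}\le2R$ on the bidisc. Cauchy's estimate yields
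\[
|\Theta^J_{j,k}\mathsf m_j(h)|\le2R\,2^{-j(a-\eta)-k(\omega-\eta)},
\]
uniformly in $J$.

As $J\to\infty$, we have $\Theta^J_{j,k}\to\Theta_{j,k}$ by \eqref{eq:cauchy} and dominated convergence. The bound is summable over $(j,k)$, so we may also pass to the limit in $\Phi^J(1,1)=T^J(h)$. This gives $T(h)=\sum_{j,k}\Theta_{j,k}\mathsf m_j(h)$, and \eqref{eq:remainder} completes the proof.
\end{proof}

\subsection{Linear perturbations}\label{app:linear}

We first record the effect of adaptivity in the input experiment. Let $P$ be the projection onto the directions already probed on a given pair, and let $P^\perp=I-P$. Write $\phi$ for the standard normal density.

Suppose first that $F=0$. Induction on the steps, using rotational invariance, shows that every answer is standard normal given the past. It also shows that, given the past, the unobserved parts $P^\perp g_i$ are independent standard Gaussians on their subspaces. For general $F$, the first $M$ pairs have density $\prod_i\phi(y_i-F(g_i))/\phi(y_i)$ with respect to their law under $F=0$. Bayes' formula therefore gives the following rule.
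\begin{quote}
$(\ast)$ Given the past, $P^\perp g_i$ has the standard Gaussian law reweighted by $\phi(y_i-F(g_i))$. Unopened pairs keep their original law.
\end{quote}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
We use the chain rule for the divergence. The choice of the next step is a function of the past and contributes nothing.

In the output experiment, an opening has a law that does not depend on $\theta$. By the same induction, applied to the noise, a probe has conditional law $\cN(\langle v,\theta\rangle g_i,1)$. Its divergences from the $m$ neighbors add up to $2\delta^2g_i^2$. The claim follows from $\E\max_{i\le M}g_i^2\lesssim\log(2M)$.

In the input experiment, an opening has law $\cN(0,1+\delta^2m)$ at every vertex of the cube. By $(\ast)$, a probe of pair $i$ has conditional law $\cN(AB/V,\,1-A^2/V)$, where
\[
A=\langle v,\theta\rangle,\qquad B=y_i-\langle\theta,Pg_i\rangle,\qquad V=1+|P^\perp\theta|^2 .
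\]
Put $U_i=1+|y_i|+m^{-1/2}|g_i|$. Since $|\theta|=\delta\sqrt m\le m^{-1/2}$, at every vertex we have $|A|\le m^{-1/2}$, $|B|\le U_i$ and $1\le V\le2$. The variance lies in $[1/2,1]$, because $A^2\le V-1$.

Let $\partial_l$ denote the change when $\theta$ is replaced by $\theta^{(l)}$, with the past held fixed. Then
\[
\sum_l(\partial_lA)^2=4\delta^2,\qquad\sum_l(\partial_lB)^2\le4\delta^2mU_i^2,\qquad\sum_l(\partial_lV)^2\le m(4\delta|\theta|)^2\le16\delta^2 .
\]
Moreover,
\[
|\partial_l(AB/V)|\le U_i|\partial_lA|+m^{-1/2}|\partial_lB|+U_i|\partial_lV|,\qquad|\partial_l(A^2/V)|\le2|\partial_lA|+|\partial_lV| .
\]
For normal laws with variances in $[1/2,2]$, the divergence is at most a constant times the sum of the squared differences of the means and of the variances. The $m$ divergences of one probe therefore add up to $O(\delta^2U_i^2)$. Gaussian tail bounds give $\E\max_{i\le M}U_i^2\lesssim\log(2M)$, which proves the first claim.

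For the comparison with $P_0$, an opening contributes $O(\delta^4m^2)=O(\delta^2)$. A coordinate probe has $|A|=\delta$ and contributes $O(\delta^2U_i^2)$. The second claim follows in the same way.
\end{proof}

\subsection{Quadratic perturbations}\label{app:quadratic}

\begin{proof}[Proof of Lemma~\ref{lem:quadratic}]
Let $\Gamma=4\sqrt{\log(1/\delta)}$. We stop the algorithm as soon as an opening or a probe returns a value outside $[-\Gamma,\Gamma]$. Under $F=0$ this happens with probability at most $4M\delta^8$. We will show that, at each step of the stopped algorithm, the conditional densities $p_0,p_1$ of the answer under the two hypotheses satisfy
\begin{equation}\label{eq:affinity}
\int\sqrt{p_0p_1}\ge1-C\delta^2\Gamma^4 .
\end{equation}
In every step $p_0=\phi$. Write $Q_n$ for a centered $\chi^2_n$ variable independent of $\xi\sim\cN(0,1)$.

\emph{Step 1: openings.} Here $p_1$ is the density of $\xi+\delta Q_m$. Put $B=\delta Q_m\mathbf 1_{|\delta Q_m|\le1}$. Then $\Prob(B\ne\delta Q_m)\le\delta^4\E Q_m^4\lesssim\delta^4m^2$, and both $|\E B|$ and $\E B^2$ are at most $2\delta^2m$. Let $B'$ be an independent copy of $B$. The $\chi^2$ divergence of the law of $\xi+B$ from that of $\xi$ is
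\[
\E e^{BB'}-1\le(\E B)^2+(\E B^2)^2\lesssim\delta^4m^2 .
\]
The squared Hellinger distance is at most twice the total variation distance, and at most the $\chi^2$ divergence. The triangle inequality thus gives $1-\int\sqrt{p_0p_1}\lesssim\delta^4m^2\le\delta^2$.

\emph{Step 2: probes.} Suppose that the pair has been probed $l$ times, with answers $x_1,\dots,x_l$. Put $r=y_i-\delta\sum_{k\le l}(x_k^2-1)$ and $n=m-l-1$. As the algorithm has not been stopped, $|r|\le\Gamma+\delta m\Gamma^2\le2\Gamma^2$. By $(\ast)$,
\[
p_1(x)\ \propto\ \phi(x)\,\mathsf f\bigl(r-\delta(x^2-1)\bigr),
\]
where $\mathsf f$ is the density of $\xi+\delta Q_n$.

Write $\mathsf f=(2\pi)^{-1/2}e^{-\beta^2/2}$ with a function $\beta\ge0$. We claim that $\beta$ is $1$-Lipschitz; this is a form of an inequality in \cite{JZ}. Condition on $\xi+\delta Q_n=v$. Then $(\beta^2/2)'(v)=\E[\xi\mid v]$, and Jensen's inequality gives
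\[
\exp\bigl(\E[\xi\mid v]^2/2\bigr)\le\E\bigl[e^{\xi^2/2}\mid v\bigr]=\frac{(2\pi)^{-1/2}}{\mathsf f(v)}=e^{\beta(v)^2/2}.
\]
Hence $|\beta'|\le1$ wherever $\beta>0$, and the claim follows by continuity. Jensen's inequality also gives $\beta(0)^2\le\delta^2\E Q_n^2\le2$. Therefore $\beta(r)\lesssim\Gamma^2$, and $\delta\beta(r)\le1/4$ for small $\delta$.

Let $x\sim\cN(0,1)$, $W=x^2-1$, and $X=\ln\bigl(\mathsf f(r-\delta W)/\mathsf f(r)\bigr)$. The Lipschitz property gives
\[
X\le\delta\beta(r)|W|\le|W|/4,\qquad|X|\le\delta\beta(r)|W|+\delta^2W^2/2 .
\]
Since $\E[(1+W^4)e^{|W|/4}]<\infty$, we obtain
\[
\operatorname{Var}(e^{X/2})\le\E(e^{X/2}-1)^2\le\tfrac14\E\bigl[X^2e^{|W|/4}\bigr]\lesssim\delta^2\Gamma^4 .
\]
Also $\E e^X\ge e^{-\E|X|}\ge1/2$ for small $\delta$. The bound \eqref{eq:affinity} now follows from
\[
\Bigl(\int\sqrt{p_0p_1}\Bigr)^2=\frac{(\E e^{X/2})^2}{\E e^X}=1-\frac{\operatorname{Var}(e^{X/2})}{\E e^X}.
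\]

\emph{Step 3: the transcript.} There are at most $2M$ steps. Integrating out the answers from last to first, we see from \eqref{eq:affinity} that the two laws of the stopped transcript have Hellinger affinity at least $1-2CM\delta^2\Gamma^4$.

Suppose that $M\le c_1\delta^{-2}/\log^2(1/\delta)$ for a small enough constant $c_1$. Then these laws are within $1/10$ in total variation. Under $F=0$, the algorithm finishes without being stopped and reports $F=0$ with probability at least $2/3-4M\delta^8\ge3/5$. Under the other hypothesis it therefore reports $F=0$ with probability at least $1/2$. This contradicts the assumed success probability.
\end{proof}

\end{document}
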